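\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=magenta,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algo}{Algorithm}

\newcommand{\yes}{\textsc{yes}}
\newcommand{\no}{\textsc{no}}
\newcommand{\gs}{\gamma_s}
\newcommand{\gc}{\gamma_c}
\newcommand{\Nlin}{N_{\mathrm{lin}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Separate to Locate: Optimal Search with Asymmetric Lies\\ via Soundness and Completeness Budgets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the R\'enyi--Ulam game, a searcher must identify one of $M$ candidates by questioning a responder who may lie. The game is equivalent to error correction with noiseless feedback. For yes/no questions and a constant fraction of lies, Berlekamp and Zigangirov determined its capacity when a false \yes{} and a false \no{} are counted together at equal cost. The capacity for asymmetric lies has remained undetermined.

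We solve two asymmetric versions of the game, finding the optimal number of questions up to a factor $1+o(1)$ as $M\to\infty$, uniformly in the responder's budgets. Following recent work on learning verifiers, we account separately for soundness errors (false \yes) and completeness errors (false \no). These errors push an estimate in opposite directions along a line. When each kind has its own budget, comparison questions keep the feasible set an interval. As a result, a weighted volume bound is attained at every noise level, and the capacity is positive exactly when the error fractions satisfy $\sqrt{\tau_s}+\sqrt{\tau_c}<1$. The volume bound is tight more generally for every finite channel whose constraints are monotone in the input. From this we also obtain the capacity of unidirectional channels over every alphabet.

When the two kinds of error have costs $\gs\ge\gc$ and draw on a single budget, the volume bound fails at high noise. We determine the capacity in this model as well. It follows the volume bound up to a critical point, and then a tangent line that vanishes at $\min_{k\ge3}\max\{\gs,(k-2)\gc\}/k$.
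\end{abstract}

\tableofcontents

\section{Introduction}

Adaptive search with unreliable answers is a basic problem in coding theory, algorithms and learning. In its standard form~\cite{renyi,berlekamp,ulam}, a searcher asks yes/no questions about an unknown element of $[M]=\{1,\dots,M\}$, and an adversary falsifies a limited number of the answers. A winning strategy is the same thing as an error-correcting code for a sender who sees everything that the receiver has received. If any $\tau n$ of the $n$ answers may be false, the best rate $(\ln M)/n$ is known~\cite{berlekamp,zigangirov}. It equals the volume bound $\ln 2-H(\tau)$ up to $\tau=(3-\sqrt5)/4$, where $H$ is the binary entropy. It then falls below that bound along a line, which reaches zero at $\tau=1/3$.

Many sources of error treat the two answers differently. An optical link loses pulses more often than it invents them, and a proof checker may reject valid arguments more often than it accepts invalid ones. Asymmetric games have been studied since Rivest et al.~\cite{rmkws} introduced the half-lie game in 1980, and they are well understood when the adversary's budget stays fixed as $M$ grows~\cite{ds-half,ds-channel,acd,ellis-nyman}. For budgets proportional to the number of questions, the published results that we know of are non-matching bounds in special cases~\cite{dlmp,dlm}. What replaces the Berlekamp--Zigangirov curve when the errors are asymmetric? And does its straight segment survive?

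We answer these questions in two models adapted from the work of Balcan, Blum, Fragkia, Li and Sharma~\cite{bbfls} on chain-of-thought verification. Their learner has to locate the first faulty step of an argument. A \emph{soundness} error places it too late and a \emph{completeness} error places it too early. They track the two kinds separately, either through a hard budget or through a linear cost. We apply this accounting to the lies of an adversary.

To see why this helps, suppose that we look for the first faulty step by asking a fallible checker whether the first $j$ steps are all correct. The number of soundness errors needed to explain a location is nonincreasing in the location, and the number of completeness errors is nondecreasing. The sum of the two counts can have many local minima. A separate bound on each count, however, confines the location to an \emph{interval}. An interval of small volume contains at most one integer, so a volume argument suffices for exact identification.

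\subsection{Main Contributions}

{\bf Search with separate budgets.} In our first model the responder may give $t_s$ false \yes{} answers and $t_c$ false \no{} answers. We ask:

\begin{center}
\emph{(a) What is the optimal tradeoff between $M$, $t_s$, $t_c$ and the number of questions?}
\end{center}

We define a quantity called the \emph{priced depth} and show that it is the optimal number of questions, up to a factor $1+o(1)$ that is uniform in the budgets (Theorem~\ref{thm:main1} and Corollary~\ref{cor:binary}). The optimal strategy asks only comparison questions. The theorem holds for any finite channel with any number of budgets, provided that each budget charges monotonically in the true answer. In particular, it covers every binary-input channel with a separate budget for each type of error.

\medskip\noindent
{\bf Search with a linear cost.} In our second model, which is the binary case of the model of~\cite{acd}, the two kinds of lie have costs $\gs$ and $\gc$, and only the total cost is bounded.

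\begin{center}
\emph{(b) What is the optimal number of questions when the two errors share a budget?}
\end{center}

We answer this question for all positive costs and all budgets (Theorem~\ref{thm:main2}). The answer is again the priced depth, with the prices now restricted to lie above a critical value. The largest tolerable noise level has an unexpected shape: as a function of $\gs/\gc$, it alternates between ramps and plateaus. With $\gc=1$, for example, it is $1/3$ at $\gs=1$ and $1/2$ for every $\gs\in[3/2,2]$.

\medskip\noindent
{\bf Errors of unknown direction.} Linial asked whether it matters if all lies go in one direction but the searcher is not told which (see~\cite{ellis-nyman}, where fixed budgets are treated).

\begin{center}
\emph{(c) Does an unknown direction of error lower the capacity?}
\end{center}

We show that it does not, for any alphabet and any limit on the magnitude of an error, and we compute the capacity (Theorem~\ref{thm:uni}). Only bounds were available for unidirectional channels~\cite{dlm}.

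\subsection{Related Work}

Pelc~\cite{pelc} surveys searching with lies. For the symmetric game, Berlekamp~\cite{berlekamp} proved the upper bound on the rate and attained its straight segment, and Zigangirov~\cite{zigangirov} completed the matching lower bound. Spencer and Winkler~\cite{spencer-winkler} gave another proof of the threshold $1/3$. Rivest et al.~\cite{rmkws} showed that comparisons are optimal for minimizing the \emph{measure} of the feasible set in the continuous symmetric game. Symmetric games over larger alphabets are studied in~\cite{adl,lebedev}, and list decoding in~\cite{gupta-zhang}. We do not address those variants.

For a fixed budget, tight asymptotics are known for the half-lie game~\cite{cicalese-mundici,ds-half,spencer-yan}, for arbitrary channels~\cite{ds-channel}, for weighted lies~\cite{acd}, and for arbitrary bounded patterns of lies~\cite{ellis-nyman}. The closest work for growing budgets is by Deppe, Lebedev, Maringer and Polyanskii~\cite{dlmp}, who treat the boundary case $t_s=0$. They achieve a positive rate for every error fraction below $1$, and they prove an upper bound that does not match it. Our formula reduces to their achievable rate on that boundary. We know of no earlier determination of the capacity when both budgets are positive, or when the two costs are finite and unequal. A recent preprint~\cite{reliability} studies the error exponent of probabilistic channels with feedback through a game that tracks large groups of messages together with a few individual competitors. Section~\ref{sec:lin-upper} makes a similar distinction.

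From Balcan et al.~\cite{bbfls} we take the separate accounting of the two errors and the pair of models, budgets and linear costs. Their errors are made by a learner on truthful data, and we use none of their theorems. Linear costs in online learning go back to Helmbold, Littlestone and Long~\cite{hll}, and the connection between online learning and liar games appears in~\cite{cfhw}.

Several of our other tools are classical. Splitting a weight function at its quantiles is Horstein's scheme~\cite{horstein}, and our one-round game is a weighted form of Shannon's formula for zero-error feedback capacity~\cite{shannon}. Our adversary adjusts its prices as in Blackwell approachability~\cite{blackwell} and multiplicative-weights packing algorithms~\cite{garg-konemann}. Our lower bound for linear costs extends Berlekamp's translation and three-candidate arguments; see~\cite[Section 3.1]{gupta-zhang} for an exposition of the latter. Capped weights are used in online learning by Warmuth and Kuzmin~\cite{warmuth-kuzmin}.

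\subsection{Structure of the Paper}

Section~\ref{sec:overview} defines the game, states the two main theorems and outlines their proofs. Section~\ref{sec:budgets} treats separate budgets and works out examples. Section~\ref{sec:linear} treats linear costs, and Section~\ref{sec:uni} treats errors of unknown direction. Section~\ref{sec:conclusion} describes what remains open.

\section{Technical Overview}\label{sec:overview}

\subsection{Formal Definition of Search with Asymmetric Lies}

{\bf Channels, ledgers, and budgets.} A \emph{channel} consists of an ordered set $X=[q]$ of true answers, a finite set $Y$ of replies, and $d\ge1$ functions $c_1,\dots,c_d:X\times Y\to[0,\infty)$, which we call \emph{ledgers}. We write $c=(c_1,\dots,c_d)$ and say that $y$ is \emph{free} for $x$ if $c(x,y)=0$. We assume that every true answer has a free reply, and that no reply is free for all true answers.

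The game is played with $M\ge2$ candidates and a budget vector $t\in[0,\infty)^d$. In each round the searcher, knowing all earlier replies, chooses a \emph{question} $f:[M]\to X$. The responder chooses a reply $y\in Y$, and each candidate $m$ is charged $c(f(m),y)$. A candidate is \emph{alive} while its total charge on each ledger $i$ is at most $t_i$. Let $Q(M,t)$ be the least number of rounds in which the searcher can ensure that at most one candidate is alive.

In coding terms, a sender with message $m$ transmits $f(m)$ and learns the received symbol $y$ through feedback. The \emph{capacity} $R(\tau)$ is the supremum of the rates $r>0$ such that $Q(\lceil e^{rn}\rceil,\tau n)\le n$ for all large $n$. It is $0$ if there is no such rate. Logarithms and entropies are natural unless a base is shown.

\medskip\noindent
{\bf Yes/no questions.} Here $X=Y=\{\no,\yes\}$, with $\no<\yes$. There are two kinds of lie:
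\begin{enumerate}[itemsep=1pt]
\item a \textbf{soundness error}, in which the true answer is \no{} and the reply is \yes;
\item a \textbf{completeness error}, in which the true answer is \yes{} and the reply is \no.
\end{enumerate}
The \emph{two-budget model} has one ledger counting each kind, with budgets $t_s$ and $t_c$. The \emph{linear cost model} has a single ledger, which charges $\gs$ for a soundness error and $\gc$ for a completeness error.

\subsection{Search with Soundness and Completeness Budgets}

The following property abstracts the fact that each kind of error points in one direction.

\begin{definition}[Monotone channel]
A ledger $c_i$ is \emph{monotone} if the function $c_i(\cdot,y)$ is nondecreasing for every $y$, or is nonincreasing for every $y$. A channel is monotone if each of its ledgers is. Different ledgers may have different directions.
\end{definition}

The two-budget model is monotone, and the linear cost model is not. To measure progress in either one, we put a price $\lambda_i\in[0,\infty]$ on each ledger, with the convention $0\cdot\infty=0$.

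\begin{definition}[Gain and priced depth]
The \emph{gain} at prices $\lambda$ and the \emph{priced depth} of the game are
\[
g(\lambda)=-\ln\,\min_{P}\,\max_{y\in Y}\,\sum_{x\in X}P_x\,e^{-\ip{\lambda}{c(x,y)}},
\qquad
N(M,t)=\inf_{\lambda:\,g(\lambda)>0}\frac{\ln M+\ip{\lambda}{t}}{g(\lambda)},
\]
where $P$ ranges over probability distributions on $X$.
\end{definition}

Our assumptions on free replies give $0\le g\le\ln q$ and $g(1,\dots,1)>0$. Hence $\log_qM\le N(M,t)<\infty$. The gain is continuous on $[0,\infty]^d$ and nondecreasing in each price. In particular, restricting the infimum to finite positive prices does not change it.

\begin{theorem}\label{thm:main1}
Fix a channel.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If the channel is monotone, then $Q(M,t)\le\lfloor N(M,t)\rfloor+1$ for all $M$ and $t$. This bound is achieved with nondecreasing questions.
\item Whether or not the channel is monotone, $Q(M,t)\ge(1-o(1))N(M,t)$ as $M\to\infty$, uniformly in $t$.
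\end{enumerate}
Consequently, every monotone channel has capacity $R(\tau)=\sup_\lambda\{g(\lambda)-\ip{\lambda}{\tau}\}$.
\end{theorem}

For yes/no questions we write $a$ for the price of a soundness error and $b$ for the price of a completeness error. Lemma~\ref{lem:gain} shows that
\begin{equation}\label{eq:gain}
g(a,b)=\ln\frac{2-e^{-a}-e^{-b}}{1-e^{-a-b}} .
\end{equation}

\begin{corollary}\label{cor:binary}
The two-budget model has capacity
\[
R(\tau_s,\tau_c)=\sup_{a,b>0}\{g(a,b)-a\tau_s-b\tau_c\},
\]
which is positive if and only if $\sqrt{\tau_s}+\sqrt{\tau_c}<1$. Its priced depth satisfies
\[
\bigl(\sqrt{t_s}+\sqrt{t_c}\bigr)^2\;\le\;N(M,(t_s,t_c))\;\le\;\Bigl(\sqrt{t_s}+\sqrt{t_c}+\sqrt{\tfrac32\ln M}\Bigr)^2 .
\]
\end{corollary}

{\bf Algorithmic approach.} The searcher plays on the real interval $[1,M]$, treating the non-integer points as fictitious candidates. It discounts each point exponentially in the price of its charges, and it cuts the interval so that the total weight drops by a factor $e^{g(\lambda)}$ whatever the reply. If two integers are alive, then monotonicity keeps every point between them alive, and this bounds the total weight from below.

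\medskip\noindent
{\bf Proof overview.} At any fixed prices, the responder can prevent the total weight from dropping faster. This alone does not give a lower bound, because the searcher can exhaust one budget while leaving another unused. Our responder therefore plays in blocks and treats $\ln M$ as one more budget. After each block it keeps a set of candidates with nearly equal charges, and it raises the relative price of whichever resource has been used most.

\subsection{Search with a Linear Cost Objective}

Complementing all questions and replies swaps the two costs, so we may assume that $\gs\ge\gc>0$. The gain of this model at price $\lambda$ is $G(\lambda)=g(\lambda\gs,\lambda\gc)$, with $g$ as in~\eqref{eq:gain}.

\begin{definition}[Resilience and critical price]
The \emph{resilience} is
\[
\sigma=\min_{k\in\{3,4,\dots\}}\frac{\max\{\gs,(k-2)\gc\}}{k}.
\]
The \emph{critical price} $\lambda_*$ is the unique positive solution of $G(\lambda)=\sigma\lambda$ (see Lemma~\ref{lem:critical}). We put
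\[
\tau_*=G'(\lambda_*),\qquad
\Nlin(M,t)=\inf_{\lambda_*\le\lambda<\infty}\frac{\ln M+\lambda t}{G(\lambda)} .
\]
\end{definition}

\begin{theorem}\label{thm:main2}
Fix $\gs\ge\gc>0$. In the linear cost model, $Q(M,t)=(1+o(1))\Nlin(M,t)$ as $M\to\infty$, uniformly in $t$. The capacity is
\[
R(\tau)=
\begin{cases}
\sup_{\lambda>0}\{G(\lambda)-\lambda\tau\}, & 0\le\tau\le\tau_*,\\
\lambda_*(\sigma-\tau), & \tau_*\le\tau\le\sigma,\\
0, & \tau\ge\sigma.
\end{cases}
\]
\end{theorem}

{\bf Algorithmic approach and proof overview.} With a shared budget, a few tied candidates can be harder to separate than the volume bound predicts, because they cannot be split in the ideal proportion. Among $k$ candidates, the responder can hold the total cost of each round to $\max\{\gs,(k-2)\gc\}$. It first plays the block strategy and then maintains the worst such tie.

For the upper bound we show that these ties are the only obstruction. The searcher keeps a distribution over the candidates in which each probability is capped and large probabilities change slowly. When no candidate reaches the cap, a merging argument produces a question that lowers a potential at nearly the optimal rate. The expression for $\sigma$ is exactly what this argument requires. When some candidate reaches the cap, the searcher isolates the leading candidate, in such a way that a reply contradicting it costs $\gs$. A separate argument controls the runner-up during these rounds.

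\section{Search with Soundness and Completeness Budgets}\label{sec:budgets}

This section answers question (a).

\subsection{Warm-up: Prices for Yes/No Questions}

We begin by solving the one-round game that defines the gain.

\begin{lemma}\label{lem:gain}
Let $a,b\in(0,\infty)$, and put $g=g(a,b)$ and $\pi=(1-e^{-b})/(2-e^{-a}-e^{-b})$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item We have $e^{-g}=\pi e^{-a}+(1-\pi)=\pi+(1-\pi)e^{-b}$, and \eqref{eq:gain} holds.
\item The function $g(a,b)$ is jointly concave and strictly increasing in each argument. Moreover,
\[
\frac1a+\frac1b\;\le\;\frac1g\;\le\;\frac32+\frac1a+\frac1b .
\]
\item We have $g/a\le\pi\le1-g/b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If the true answer \no{} has mass $p$, then the replies \yes{} and \no{} give the sums $pe^{-a}+1-p$ and $p+(1-p)e^{-b}$. The first decreases in $p$ and the second increases. They are equal at $p=\pi$, and substituting this value gives~\eqref{eq:gain}.

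(b) Formula~\eqref{eq:gain} can be rewritten as
\[
\frac1{e^g-1}=\frac{\coth(a/2)+\coth(b/2)}2 .
\]
Thus $e^g-1$ is the harmonic mean of $\tanh(a/2)$ and $\tanh(b/2)$. The harmonic mean, $\tanh$, and $x\mapsto\ln(1+x)$ are concave and strictly increasing on positive arguments, so their composition $g$ is too. The two bounds follow from $1/x\le\coth x\le1+1/x$ and $1/x\le1/\ln(1+x)\le1/x+1/2$, which hold for $x>0$.

(c) Applying Jensen's inequality to (a) gives $e^{-g}\ge e^{-\pi a}$ and $e^{-g}\ge e^{-(1-\pi)b}$.
\end{proof}

The next lemma converts a number of questions into a capacity. It applies to any channel.

\begin{lemma}\label{lem:capacity}
Let $\Lambda$ be a set of prices with positive gain. Suppose that, uniformly in $t$,
\[
Q(M,t)=(1+o(1))\inf_{\lambda\in\Lambda}\frac{\ln M+\ip\lambda t}{g(\lambda)}\qquad\text{as }M\to\infty.
\]
Then $R(\tau)=\max\{0,C\}$, where $C=\sup_{\lambda\in\Lambda}\{g(\lambda)-\ip\lambda\tau\}$.
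\end{lemma}

\begin{proof}
If $0<r<C$, then some $\lambda\in\Lambda$ has $(r+\ip\lambda\tau)/g(\lambda)<1$, so $r$ is achievable. If $r>\max\{0,C\}$, then every $\lambda\in\Lambda$ satisfies
\[
r+\ip\lambda\tau\ge g(\lambda)+r-C\ge\Bigl(1+\frac{r-C}{\ln q}\Bigr)g(\lambda).
\]
Hence $Q(\lceil e^{rn}\rceil,\tau n)>n$ for all large $n$.
\end{proof}

\subsection{From Prices to Budgets: A Lower Bound for Every Channel}

\begin{theorem}\label{thm:lower}
For every $\varepsilon\in(0,1/6)$ there is an $M_0=M_0(\varepsilon,d,q)$ with the following property. For all $M\ge M_0$ and all $t$, the responder can keep at least $M^\varepsilon$ candidates alive for at least $(1-6\varepsilon)N(M,t)$ rounds.
\end{theorem}

\begin{proof}
Write $N=N(M,t)$, $I=\{i\in[d]:t_i>0\}$ and $I_0=I\cup\{0\}$. Set
\[
\eta=\frac{\ln(d+1)}\varepsilon,\qquad B=(d+1)e^\eta,\qquad k=\Bigl\lceil\frac{2\eta B}\varepsilon\Bigr\rceil .
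\]
Since $\eta>1$, we have $2B/k\le1$ and $1/k\le\varepsilon$. Choose $M_0$ so that $M\ge M_0$ implies
\begin{equation}\label{eq:M0}
\ln M\ge k^2\ln\bigl(2(k^2+1)^d\bigr)\qquad\text{and}\qquad\log_qM\ge k/\varepsilon .
\end{equation}

The responder plays in blocks of $\lfloor N/k\rfloor$ rounds. Between blocks it maintains a set $V$ of candidates and numbers $D_i\in[0,1]$ for $i\in I_0$, with two invariants:
\begin{itemize}[itemsep=1pt]
\item $|V|=M^{1-D_0}$;
\item every member of $V$ has been charged at most $D_it_i$ on each ledger $i\in I$, and nothing on the other ledgers.
\end{itemize}
Initially $V=[M]$ and every $D_i$ is zero.

\medskip\noindent\emph{Setting the prices.} At the start of a block, put
\[
w_i=e^{\eta(D_i-D_0)}\ln M\quad(i\in I_0),\qquad W=\sum_{i\in I_0}w_i .
\]
Let $\lambda_i=w_i/t_i$ for $i\in I$, and let $\lambda_i=\infty$ for the other ledgers. Then $w_0=\ln M$ and $W=\ln M+\ip\lambda t$, so the definition of $N$ gives $g(\lambda)\le W/N$. Since the $D_i$ lie in $[0,1]$, we also have $W/w_i\le B$ for each $i\in I_0$.

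\medskip\noindent\emph{Playing the block.} Let $\Delta(m)$ be the vector of charges that $m$ has received in the current block, and give $m\in V$ the weight $e^{-\ip\lambda{\Delta(m)}}$. A question splits the total weight among the true answers in some proportions $P$. By the definition of the gain, some reply multiplies the total weight by at least $e^{-g(\lambda)}$. The responder always gives such a reply. At the end of the block,
\begin{equation}\label{eq:block}
\frac1{|V|}\sum_{m\in V}e^{-\ip\lambda{\Delta(m)}}\ge e^{-W/k}.
\end{equation}

\medskip\noindent\emph{Selecting the candidates.} Call $m\in V$ \emph{cheap} if $\ip\lambda{\Delta(m)}\le W/k+\ln2$. The other candidates contribute at most $\frac12e^{-W/k}$ to the left side of~\eqref{eq:block}, so the cheap ones contribute at least that much. By~\eqref{eq:M0} we have $\ln2\le W/k$. A cheap candidate therefore has $\Delta_i(m)=0$ for $i\notin I$, and
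\[
\frac{\Delta_i(m)}{t_i}\le\frac{2W}{kw_i}\le\frac{2B}k\le1\qquad(i\in I).
\]
Round each of these ratios up to a multiple of $1/k^2$, and group the cheap candidates by their rounded vectors. There are at most $(k^2+1)^d$ groups. Let $V'$ be the group with the largest contribution, let $(\delta_i)_{i\in I}$ be its rounded vector, and define $\delta_0\ge0$ by $|V'|=M^{-\delta_0}|V|$.

Each member of $V'$ has $\ip\lambda{\Delta(m)}\ge\sum_{i\in I}w_i(\delta_i-1/k^2)$. Taking the logarithm of the contribution of $V'$ gives
\[
w_0\delta_0+\sum_{i\in I}w_i\Bigl(\delta_i-\frac1{k^2}\Bigr)
\le\frac Wk+\ln\bigl(2(k^2+1)^d\bigr)
\le\frac Wk+\frac{w_0}{k^2},
\]
where the last step uses~\eqref{eq:M0}. It follows that
\begin{equation}\label{eq:spend}
\sum_{i\in I_0}\frac{w_i}W\,\delta_i\le\frac1k+\frac1{k^2}\le\frac{1+\varepsilon}k .
\end{equation}
The responder replaces $V$ by $V'$ and each $D_i$ by $D_i+\delta_i$. This preserves both invariants. It remains to check that the $D_i$ stay at most $1$.

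\medskip\noindent\emph{Staying within the budgets.} Let $\Psi=\sum_{i\in I_0}e^{\eta D_i}$, which is at most $d+1$ initially. By~\eqref{eq:spend}, $\eta\delta_i\le2\eta B/k\le\varepsilon$, so $e^{\eta\delta_i}\le1+(1+\varepsilon)\eta\delta_i$. A block therefore multiplies $\Psi$ by
\[
\sum_{i\in I_0}\frac{w_i}We^{\eta\delta_i}\le1+\frac{(1+\varepsilon)^2\eta}k .
\]
By induction on $j$, after $j\le(1-4\varepsilon)k$ blocks every $D_i$ satisfies
\[
D_i\le\frac{\ln\Psi}\eta\le\varepsilon+(1+\varepsilon)^2(1-4\varepsilon)\le1-\varepsilon .
\]
So the responder can complete $\lfloor(1-4\varepsilon)k\rfloor$ blocks, after which $V$ consists of at least $M^\varepsilon$ live candidates. Since $N\ge\log_qM\ge k/\varepsilon$, the number of rounds played is at least $(1-5\varepsilon)(N-k)\ge(1-6\varepsilon)N$.
\end{proof}

\subsection{Interval Search for Monotone Channels}

The searcher's strategy uses a single price vector throughout.

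\begin{algo}[Interval search]\label{alg:interval}
The input is a price vector $\lambda$. Let $P$ attain the minimum in the definition of $g(\lambda)$, and set $w(\theta)=1$ for every real $\theta\in[1,M]$. In each round:
\begin{enumerate}[itemsep=1pt]
\item Choose a nondecreasing $f:[1,M]\to X$ with $\int_{f^{-1}(x)}w=P_x\int_1^Mw$ for every $x\in X$.
\item Ask the restriction of $f$ to $[M]$, and receive a reply $y$.
\item Multiply $w(\theta)$ by $e^{-\ip\lambda{c(f(\theta),y)}}$ for every $\theta\in[1,M]$.
\end{enumerate}
\end{algo}

The cut points in Step 1 exist because $\theta\mapsto\int_1^\theta w$ is continuous. After $j$ rounds, $w$ is a step function with at most $(q-1)j+1$ pieces. The number of arithmetic operations is therefore polynomial in the number of rounds.

\begin{theorem}\label{thm:upper}
Suppose that the channel is monotone and that $(M-1)e^{-ng(\lambda)}<e^{-\ip\lambda t}$. Then at most one candidate is alive after $n$ rounds of Algorithm~\ref{alg:interval}.
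\end{theorem}

\begin{proof}
A reply $y$ multiplies $\int_1^M w$ by $\sum_xP_xe^{-\ip\lambda{c(x,y)}}\le e^{-g(\lambda)}$. After $j$ rounds, therefore,
\begin{equation}\label{eq:volume}
\int_1^Mw\le(M-1)e^{-jg(\lambda)} .
\end{equation}
Let $f_j$ and $y_j$ be the question and reply of round $j$, and put $E_i(\theta)=\sum_{j\le n}c_i(f_j(\theta),y_j)$. Every $f_j$ is nondecreasing, and the functions $c_i(\cdot,y)$ are all monotone in the same direction. Hence $E_i$ is monotone on $[1,M]$.

Suppose that two integers $m<m'$ are alive. For every $\theta\in[m,m']$ and every $i$,
\[
E_i(\theta)\le\max\{E_i(m),E_i(m')\}\le t_i .
\]
So $w(\theta)\ge e^{-\ip\lambda t}$ on an interval of length at least $1$. This contradicts~\eqref{eq:volume} with $j=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main1}]
Let $n=\lfloor N(M,t)\rfloor+1$. Since $n>N(M,t)$, some $\lambda$ satisfies $ng(\lambda)>\ln M+\ip\lambda t$, and Theorem~\ref{thm:upper} gives (a). Theorem~\ref{thm:lower} gives (b). The capacity follows from Lemma~\ref{lem:capacity}, because the largest value of $g(\lambda)-\ip\lambda\tau$ among prices of zero gain is $0$, attained at $\lambda=0$.
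\end{proof}

\subsection{Examples: The Pareto Frontier of Concrete Channels}

\begin{proof}[Proof of Corollary~\ref{cor:binary}]
The soundness ledger is nonincreasing in the true answer and the completeness ledger is nondecreasing, so Theorem~\ref{thm:main1} gives the capacity. Lemma~\ref{lem:gain}(b) and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:cs}
\frac{at_s+bt_c}{g(a,b)}\ge(at_s+bt_c)\Bigl(\frac1a+\frac1b\Bigr)\ge\bigl(\sqrt{t_s}+\sqrt{t_c}\bigr)^2,
\end{equation}
which proves the lower bound on $N$. The same lemma gives
\[
N\le(\ln M+at_s+bt_c)\Bigl(\frac32+\frac1a+\frac1b\Bigr).
\]
Take $a=\mu/\sqrt{t_s}$ and $b=\mu/\sqrt{t_c}$ with $\mu=\sqrt{(2/3)\ln M}$, passing to the limit if a budget is zero. This proves the upper bound on $N$, which yields a positive rate whenever $\sqrt{\tau_s}+\sqrt{\tau_c}<1$. If instead $\sqrt{\tau_s}+\sqrt{\tau_c}\ge1$, then~\eqref{eq:cs} applied to $(\tau_s,\tau_c)$ shows that $g(a,b)\le a\tau_s+b\tau_c$ for all $a,b$, so the capacity is zero.
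\end{proof}

\begin{example}[Equal budgets]
Let $\tau_s=\tau_c=\tau/2$ with $\tau\le1/2$. By concavity and symmetry we may take $a=b$, and then
\[
R=\sup_{a>0}\Bigl\{\ln\frac2{1+e^{-a}}-a\tau\Bigr\}=\ln2-H(\tau).
\]
Dividing a budget of $\tau n$ lies equally between the two kinds thus removes the straight segment of the Berlekamp--Zigangirov curve, and it moves the threshold from $1/3$ to $1/2$.
\end{example}

\begin{example}[A sound responder]
If $\tau_s=0$, we may take $a=\infty$, so that $g=\ln(2-e^{-b})$. For $\tau_c=\tau\in(0,1)$, the optimum is at $e^{-b}=2\tau/(1+\tau)$. This gives $R=(1+\tau)\ln\frac2{1+\tau}+\tau\ln\tau$, the rate achieved in~\cite[Theorem 1]{dlmp}.
\end{example}

\begin{example}[Scores, abstentions, and ordered answers]
When $q=2$, any ledger that charges only one of the two true answers is monotone. Theorem~\ref{thm:main1} therefore covers a responder who returns scores from a finite scale, or abstains, under any finite family of nonnegative linear budgets that keeps \yes{} instances and \no{} instances apart. When $X=Y=[q]$, it covers separate budgets on $\phi(y-x)$ and $\psi(x-y)$, for any nondecreasing $\phi$ and $\psi$ that vanish exactly on the nonpositive arguments.
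\end{example}

\begin{example}[The order matters]
Separate budgets do not suffice without monotonicity. Let $X=Y=[3]$, and give each of the six types of error its own ledger. Let the types $x\to x+1 \pmod 3$ have budget $s$, and let the other three have budget $0$. Prices $0$ and $\infty$ on these two sets of ledgers give $g\ge\ln(3/2)$, so $N\le\log_{3/2}M$ for every $s$. However, any two true answers have a permitted reply in common. The responder can thus keep two candidates alive for $\lfloor s\rfloor$ rounds.
\end{example}

\section{Search with a Linear Cost Objective}\label{sec:linear}

This section answers question (b). We describe a question by the set $T$ of candidates whose true answer is \no. The reply \yes{} charges $\gs$ to each member of $T$, and the reply \no{} charges $\gc$ to each candidate outside $T$.

Put $K=\gs/\gc$. The expression defining $\sigma$ decreases in $k$ for $k\le K+2$ and increases for $k\ge K+2$. Hence
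\begin{equation}\label{eq:sigma}
\sigma=\gc\min\Bigl\{\frac K{\lfloor K\rfloor+2},\ \frac{\lceil K\rceil}{\lceil K\rceil+2}\Bigr\}<\frac{\gs\gc}{\gs+\gc}.
\end{equation}

\begin{lemma}\label{lem:critical}
The equation $G(\lambda)=\sigma\lambda$ has a unique positive solution $\lambda_*$, and $G(\lambda)\le\sigma\lambda$ for all $\lambda\ge\lambda_*$. The numbers $\tau_*=G'(\lambda_*)$ and $C_*=G(\lambda_*)-\lambda_*\tau_*$ are positive. With $t_*=\tau_*(\ln M)/C_*$, we have
\[
\Nlin(M,t)=
\begin{cases}
N(M,t), & t\le t_*,\\
N(M,t_*)+(t-t_*)/\sigma, & t\ge t_*.
\end{cases}
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gain}(b), $G$ is concave and strictly increasing, with $G(0)=0$. Its slope at $0$ is $\gs\gc/(\gs+\gc)$, which exceeds $\sigma$ by~\eqref{eq:sigma}. Since $G\le\ln2$, the concave function $G(\lambda)-\sigma\lambda$ is positive just to the right of $0$ and tends to $-\infty$. It therefore has exactly one positive zero, at which its derivative is negative. So $0<\tau_*<\sigma$ and $C_*=\lambda_*(\sigma-\tau_*)>0$.

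Concavity gives $G(\lambda)\le C_*+\tau_*\lambda$, and hence
\[
\frac{\ln M+\lambda t}{G(\lambda)}\ge\frac{\ln M+\lambda t}{C_*+\tau_*\lambda},
\]
with equality at $\lambda_*$. The derivative of the right side in $\lambda$ has the sign of $t-t_*$. If $t\le t_*$, then no price below $\lambda_*$ improves on $\lambda_*$, so $\Nlin=N$. If $t\ge t_*$, then no price above $\lambda_*$ improves on it, so $\Nlin=(\ln M+\lambda_*t)/(\sigma\lambda_*)$. This expression has slope $1/\sigma$ in $t$, and by the first case it equals $N(M,t_*)$ at $t=t_*$.
\end{proof}

\subsection{A Lower Bound from Ties}

\begin{lemma}\label{lem:tie}
Let $k$ attain the minimum in the definition of $\sigma$. Suppose that $k$ candidates each have at least $s\ge0$ of their budget left. Then the responder can keep two of them alive for any number $n\le(s-\gs)/\sigma$ of further rounds.
\end{lemma}

\begin{proof}
We may assume that $s\ge\gs$. We consider only these $k$ candidates, and only the costs they incur from now on.

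While at least two of them have cost at most $s-\gs$, the responder replies \yes{} if $T$ contains at most one of the $k$, and \no{} otherwise. Such a round adds at most $\max\{\gs,(k-2)\gc\}=k\sigma$ to their total cost. It also leaves two of them with cost at most $s$.

Suppose that this phase ends after $j\le n$ rounds. The two cheapest candidates then have cost at most $s$, and all but the cheapest have cost more than $s-\gs$. So the cheapest has cost at most $k\sigma j-(k-1)(s-\gs)$. From this point on, the responder answers truthfully for the second cheapest, which stays alive. The cheapest pays at most $\gs\le k\sigma$ per round. After $n$ rounds in total, its cost is at most $k\sigma n-(k-1)(s-\gs)\le s-\gs$.
\end{proof}

\begin{theorem}\label{thm:lin-lower}
As $M\to\infty$, we have $Q(M,t)\ge(1-o(1))\Nlin(M,t)$, uniformly in $t$.
\end{theorem}

\begin{proof}
For $t\le t_*$ this follows from Theorem~\ref{thm:lower} and Lemma~\ref{lem:critical}. Let $t>t_*$, fix $\varepsilon\in(0,1/6)$, and take $M$ large. The responder first plays the strategy of Theorem~\ref{thm:lower} with budget $t_*$. After at least $(1-6\varepsilon)N(M,t_*)$ rounds, at least $M^\varepsilon\ge k$ candidates have cost at most $t_*$. The responder then applies Lemma~\ref{lem:tie} with $s=t-t_*$. By Lemma~\ref{lem:critical}, two candidates stay alive for a total of at least
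\[
(1-6\varepsilon)\Nlin(M,t)-\gs/\sigma-1
\]
rounds. The additive constant is negligible because $\Nlin(M,t)\ge\log_2M$.
\end{proof}

\subsection{Search with a Capped Potential}\label{sec:lin-upper}

Fix a finite price $\lambda\ge\lambda_*$. Write $a=\lambda\gs$, $b=\lambda\gc$ and $g=G(\lambda)$, and let $\pi$ be as in Lemma~\ref{lem:gain}. Put
\[
\kappa=g/a,\qquad\nu=1-g/b .
\]
Lemma~\ref{lem:gain}(c) gives $\kappa\le\pi\le\nu$. The significance of the window $[\kappa,\nu]$ is that, if $T$ has mass in this window, then either reply charges an average price of at least $g$. The next lemma is the only place in this subsection where we use the assumption $\lambda\ge\lambda_*$.

\begin{lemma}[Merging]\label{lem:merge}
Consider finitely many items with total mass $1$, each of mass less than $\kappa$. Then some set of items has total mass in $[\kappa,\nu]$.
\end{lemma}

\begin{proof}
Start with each item in its own group. As long as two groups have combined mass less than $\kappa$, merge them. Suppose that $k$ groups remain. Each has mass less than $\kappa$, so $k\kappa>1$. Since $g\le\lambda\sigma\le a/3$, we have $\kappa\le1/3$ and hence $k>3$. The definition of $\sigma$ now gives
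\[
\frac ak<g\le\lambda\sigma\le\frac{\max\{a,(k-2)b\}}k .
\]
The maximum must therefore be $(k-2)b$, which implies $\nu\ge2/k$. The two lightest groups have combined mass at least $\kappa$, because they were not merged, and at most $2/k$.
\end{proof}

{\bf The potential.} Fix a target $r\in(0,g)$. Choose $\xi\in(0,1)$ and then $A>0$ so that
\begin{equation}\label{eq:params}
e^{-g}+\xi\le e^{-r},\qquad\frac{a^2}{2A\xi}\le g-r .
\end{equation}
The \emph{score} $u_m$ of candidate $m$ is $-\lambda$ times its total cost so far. We keep scores for all candidates, alive or not. Assume that $M\ge1/\kappa$, and let $\mathcal P_\kappa$ be the set of distributions on $[M]$ whose entries are all at most $\kappa$. Define
\[
F_u(p)=\ip pu-\sum_mp_m\ln p_m-\frac A2\|p\|_2^2,\qquad
\Phi(u)=\max_{p\in\mathcal P_\kappa}F_u(p).
\]
The maximizer is unique, because $F_u$ is strictly concave.

\begin{lemma}\label{lem:potential}
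Let $p$ be the maximizer at $u$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item If $u_m\ge u_{m'}$, then $p_m\ge p_{m'}$.
\item If $p_m<\kappa$ for every $m$, then $\max_mu_m\le\Phi(u)+A/2$.
\item If at least $1/\kappa$ candidates have score at least $v$, then $v\le\Phi(u)+A/2$.
\item For every $\ell\in\mathbb R^M$, we have $\Phi(u-\ell)\le\Phi(u)+\ln\sum_mp_me^{-\ell_m}$.
\item Let $\ell=\beta\mathbf 1_S$ with $0\le\beta\le a$, where $S$ or its complement has at most $1/\xi$ elements. Then $\Phi(u-\ell)\le\Phi(u)-\ip p\ell+a^2/(2A\xi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Otherwise, swapping $p_m$ and $p_{m'}$ would give a different feasible point with at least the same value.

(b) No cap constraint is active, so $p$ is a local maximizer of $F_u$ on the whole simplex. By concavity it is a global one. The point mass at $m$ has value $u_m-A/2$.

(c) The uniform distribution on these candidates lies in $\mathcal P_\kappa$ and has value at least $v-A/2$.

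(d) The distribution $p$ has full support, since otherwise the derivative of $F_u$ towards the uniform distribution would be $+\infty$. First-order optimality gives $\ip{\nabla F_u(p)}{p'-p}\le0$ for all $p'\in\mathcal P_\kappa$. We also have the identity
\[
F_u(p')=F_u(p)+\ip{\nabla F_u(p)}{p'-p}-\mathrm{KL}(p'\|p)-\frac A2\|p'-p\|_2^2 .
\]
Together they imply
\begin{equation}\label{eq:bregman}
\Phi(u-\ell)-\Phi(u)\le\max_{p'\in\mathcal P_\kappa}\Bigl\{-\ip{p'}\ell-\mathrm{KL}(p'\|p)-\frac A2\|p'-p\|_2^2\Bigr\}.
\end{equation}
Drop the quadratic term. By Jensen's inequality, $-\ip{p'}\ell-\mathrm{KL}(p'\|p)\le\ln\sum_mp_me^{-\ell_m}$.

(e) Drop the $\mathrm{KL}$ term in~\eqref{eq:bregman} instead. The entries of $p-p'$ sum to zero, so we may apply Cauchy--Schwarz on the smaller of $S$ and its complement. This gives $\ip{p-p'}\ell\le a\xi^{-1/2}\|p-p'\|_2$. Finally, $a\xi^{-1/2}x-Ax^2/2\le a^2/(2A\xi)$ for every real $x$.
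\end{proof}

\begin{algo}[Search with a linear cost]\label{alg:linear}
In each round, compute the maximizer $p$ at the current scores, and let $L=\{m:p_m\le\xi\}$ be the set of \emph{light} candidates. Choose $T$ by the first rule that applies.
\begin{enumerate}[itemsep=1pt]
\item \emph{Leader round.} If some $p_m$ equals $\kappa$, let $T$ consist of one candidate of maximum score.
\item \emph{Fine round.} If $p(L)>\nu$, choose $T\subseteq L$ with $|p(T)-\pi|\le\xi$.
\item \emph{Coarse round.} Otherwise, choose $T$ with $p(T)\in[\kappa,\nu]$ such that $L\subseteq T$ or $L\cap T=\varnothing$.
\end{enumerate}
\end{algo}

\begin{lemma}\label{lem:drop}
Algorithm~\ref{alg:linear} is well defined, and every round lowers $\Phi$ by at least $r$. Hence $\Phi\le\ln M-rj$ after $j$ rounds.
\end{lemma}

\begin{proof}
The scores decrease by $\ell=a\mathbf 1_T$ after \yes, and by $\ell=b\mathbf 1_{[M]\setminus T}$ after \no.

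In a fine round we have $p(L)>\pi$, so we obtain $T$ by adding light candidates until the mass first reaches $\pi$. By Lemma~\ref{lem:gain}(a), either reply gives $\sum_mp_me^{-\ell_m}\le e^{-g}+\xi$. Lemma~\ref{lem:potential}(d) and~\eqref{eq:params} give the required drop.

In a coarse round, take $T=L$ if $p(L)\ge\kappa$. Otherwise apply Lemma~\ref{lem:merge}, with $L$ as one item and each remaining candidate as an item of its own. In both cases, one of $T$ and its complement contains no light candidate, and so has at most $1/\xi$ elements. In a leader round we have $|T|=1$, and $p(T)=\kappa$ by Lemma~\ref{lem:potential}(a). In both kinds of round $p(T)\in[\kappa,\nu]$, so either reply gives $\ip p\ell\ge g$. Lemma~\ref{lem:potential}(e) and~\eqref{eq:params} give the required drop.

The last statement follows from $\Phi(0)\le\ln M$.
\end{proof}

The potential bounds the scores of all but fewer than $1/\kappa$ candidates. To identify a single candidate, we must also analyze runs of leader rounds.

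\begin{theorem}\label{thm:lin-upper}
After $n$ rounds of Algorithm~\ref{alg:linear}, the second largest score is at most
\[
\ln M-rn+r+a+A/2 .
\]
\end{theorem}

\begin{proof}
Let $j$ be the last round that was not a leader round, or $0$ if there was none. Put $U=\ln M-r(j-1)+A/2$. Every score after round $j$ is at most $U$. This is clear if $j=0$. If $j\ge1$, it already held before round $j$ by Lemmas~\ref{lem:potential}(b) and~\ref{lem:drop}, and scores never increase.

Suppose that rounds $j+1,\dots,n$ contain $n_0$ replies \no{} and $n_1$ replies \yes. During these rounds, define the \emph{height} of a candidate to be its score plus $b$ times the number of replies \no{} given since round $j$. In each of these rounds, only the height of the isolated candidate changes. It rises by $b$ after \no{} and falls by $a$ after \yes. The isolated candidate has maximum height before the round, so the second largest height never increases. Let $v\le U$ be its final value. The second largest final score is then $v-bn_0$.

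Let $J$ be the set of candidates that were isolated in rounds $j+1,\dots,n$. Just before the last round in which $m\in J$ was isolated, its height was at least the second largest height at that time, and hence at least $v$. So every member of $J$ has final height at least $v-a$.

\medskip\noindent\emph{Case 1: $|J|\ge1/\kappa$.} All members of $J$ have final score at least $v-bn_0-a$. Lemmas~\ref{lem:potential}(c) and~\ref{lem:drop} give $v-bn_0\le\ln M-rn+a+A/2$.

\medskip\noindent\emph{Case 2: $|J|<1/\kappa$.} The total change in the heights is $bn_0-an_1$. Only members of $J$ have moved, and each of them has lost at most $U-v+a$. Hence
\[
an_1-bn_0\le\frac{U-v+a}\kappa .
\]
We have $\kappa a=g$ and $(1-\kappa)b\ge(1-\nu)b=g$. Rearranging therefore gives
\[
v-bn_0\le U+a-\kappa an_1-(1-\kappa)bn_0\le U+a-g(n-j)\le\ln M-rn+r+a+A/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main2}]
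The lower bound is Theorem~\ref{thm:lin-lower}. A live candidate has score at least $-\lambda t$. So for each finite $\lambda\ge\lambda_*$, each $r\in(0,G(\lambda))$ and all $M\ge1/\kappa$, Theorem~\ref{thm:lin-upper} gives
\begin{equation}\label{eq:lin-ub}
Q(M,t)\le\frac{\ln M+\lambda t}r+O(1),
\end{equation}
where the constant does not depend on $M$ or $t$.

Fix $\varepsilon\in(0,1)$. On $[\lambda_*,\infty)$, the function $G$ is continuous and increasing, and it lies between $G(\lambda_*)>0$ and $\ln2$. Hence there is a finite set $\Lambda\subset[\lambda_*,\infty)$ such that every $\lambda\ge\lambda_*$ has some $\lambda'\in\Lambda$ with $\lambda'\le\lambda$ and $G(\lambda')\ge(1-\varepsilon)G(\lambda)$. Apply~\eqref{eq:lin-ub} to each $\lambda'\in\Lambda$, with $r=(1-\varepsilon)G(\lambda')$. For all large $M$ and all $t$, this gives
\[
Q(M,t)\le(1-\varepsilon)^{-2}\Nlin(M,t)+O_\varepsilon(1).
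\]
Since $\Nlin(M,t)\ge\log_2M$, the first claim follows.

Lemma~\ref{lem:capacity} now gives $R(\tau)=\max\{0,\sup_{\lambda\ge\lambda_*}(G(\lambda)-\lambda\tau)\}$. The concave function $G(\lambda)-\lambda\tau$ has derivative $\tau_*-\tau$ at $\lambda_*$. If $\tau\le\tau_*$, the restriction $\lambda\ge\lambda_*$ therefore does not affect the supremum, which is positive. If $\tau\ge\tau_*$, the supremum is attained at $\lambda_*$ and equals $\lambda_*(\sigma-\tau)$.
\end{proof}

\subsection{Examples: The Weighted Frontier}

\begin{example}[Equal costs]
For $\gs=\gc=1$ we have $\sigma=1/3$ and $G(\lambda)=\ln\frac2{1+e^{-\lambda}}$. The critical price is $\lambda_*=3\ln\varphi$, where $\varphi$ is the golden ratio, and $\tau_*=(3-\sqrt5)/4$. The straight segment is $(1-3\tau)\ln\varphi$. This recovers the theorem of Berlekamp and Zigangirov.
\end{example}

\begin{example}[Ramps and plateaus]
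With $\gc=1$, formula~\eqref{eq:sigma} gives the following values.
\[
\begin{array}{c|cccccc}
\gs & [1,\frac32] & [\frac32,2] & [2,\frac{12}5] & [\frac{12}5,3] & [3,\frac{10}3] & [\frac{10}3,4]\\[3pt]\hline
\rule{0pt}{12pt}\sigma & \gs/3 & 1/2 & \gs/4 & 3/5 & \gs/5 & 2/3
\end{array}
\]
In general, $\sigma=j/(j+2)$ for all $\gs\in[j(j+1)/(j+2),\,j]$ and each integer $j\ge2$. On such a plateau, making soundness errors more expensive does not raise the tolerable noise level at all. The volume bound stays positive up to $\gs/(\gs+1)>\sigma$, so a straight segment is present for every finite $\gs$.
\end{example}

\section{Search with Errors of Unknown Direction}\label{sec:uni}

This section answers question (c). Let $X=Y=[q]$ with $q\ge2$, and fix a magnitude limit $h\in[q-1]$. The \emph{upward channel} permits the replies $x\le y\le x+h$, with at most $s$ errors in total. Its ledgers are $\mathbf 1[y>x]$, $\mathbf 1[y<x]$ and $\mathbf 1[y>x+h]$, with budget vector $t=(s,0,0)$, so it is monotone. The \emph{downward channel} is its mirror image and has the same gain.

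In the \emph{unidirectional game}, a candidate is alive if it is alive for at least one of the two channels. Let $Q_{\mathrm{uni}}(M,s)$ be the optimal number of questions in this game.

\begin{theorem}\label{thm:uni}
Let $N$ be the priced depth of the upward channel, and let $n=\lfloor N\rfloor+1$. Then
\[
(1-o(1))N\le Q_{\mathrm{uni}}(M,s)\le n+2\lceil\sqrt n\,\rceil ,
\]
where the $o(1)$ term tends to zero as $M\to\infty$, uniformly in $s$. The unidirectional game and the upward channel both have capacity
\[
R(\tau)=\sup_{0<z\le1}\bigl\{\ln\bigl(v_1(z)+\dots+v_q(z)\bigr)+\tau\ln z\bigr\},
\]
where $v_y=0$ for $y\le0$, and $v_y=1-z(v_{y-1}+\dots+v_{y-h})$ for $y\ge1$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} for the upward channel.

\medskip\noindent\emph{Upper bound.} Choose $\lambda$ with $ng(\lambda)>\ln M+\ip\lambda t$, and put $k=\lceil\sqrt n\,\rceil$. The searcher runs Algorithm~\ref{alg:interval} for the upward channel for $n$ rounds, which we call search rounds. It inserts a \emph{check} after every $k$ search rounds and after the last one, so there are at most $k$ checks. Let $S$ be the set of candidates that are alive for the upward channel when only the search rounds so far are counted. The check assigns the true answer $q$ to the members of $S$, and the true answer $1$ to all other candidates.

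We say that the check \emph{passes} if the reply exceeds $1$. In that case every candidate outside $S$ has suffered an upward error, so it is dead for both channels. If all checks pass, then Theorem~\ref{thm:upper} gives $|S|\le1$ at the end, and the searcher has won.

Suppose instead that some check receives the reply $1$. Every member of $S$ has then suffered a downward error, so no candidate is alive for the upward channel. Let $j$ be the number of search rounds before the last check that passed, with $j=0$ if none did. A candidate that is still alive is consistent with both channels on these $j$ rounds, so it suffered no error in them.

The points of $[1,M]$ with no error in those rounds form an interval, because the questions were nondecreasing. Each such point had weight $1$ after round $j$. By~\eqref{eq:volume}, the number $M'$ of live candidates therefore satisfies $M'-1\le(M-1)e^{-jg(\lambda)}$. If $M'\ge2$, the searcher relabels these candidates and starts Algorithm~\ref{alg:interval} afresh for the downward channel. Since
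\[
(M'-1)e^{-(n-j)g(\lambda)}\le(M-1)e^{-ng(\lambda)}<e^{-\ip\lambda t},
\]
Theorem~\ref{thm:upper} shows that $n-j$ further rounds suffice. The first stage used at most $j+k$ search rounds and $k$ checks, so the total is at most $n+2k$.

\medskip\noindent\emph{The gain.} It is optimal to give infinite prices to the two ledgers with budget zero. Let the remaining price be $-\ln z$, and write $Z=v_1+\dots+v_q$. We have $v_1=1$ and $v_y=(1-z)v_{y-1}+zv_{y-1-h}$ for $y\ge2$, so every $v_y$ is nonnegative.

In the definition of the gain, the sum for the reply $y$ is $P_y+z(P_{y-1}+\dots+P_{y-h})$, where $P_x=0$ for $x\le0$. For $P_x=v_x/Z$, this sum equals $1/Z$ for every $y$. For an arbitrary $P$, the average of these sums with weights $v_{q+1-y}/Z$ is also $1/Z$, by the same recurrence. Hence the gain is $\ln Z$. The capacity of the upward channel follows from Theorem~\ref{thm:main1}. Since $Q_{\mathrm{uni}}=(1+o(1))N$ uniformly in $s$, the proof of Lemma~\ref{lem:capacity} gives the same capacity for the unidirectional game.
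\end{proof}

For errors of unrestricted magnitude, $h=q-1$, the sum is $Z=(1-(1-z)^q)/z$. For errors of magnitude one, it is $Z=\sum_{y=1}^q(1-(-z)^y)/(1+z)$.

\section{Conclusions and Future Research}\label{sec:conclusion}

We have determined, to first order, the number of yes/no questions needed against asymmetric lies, both for separate budgets and for a linear cost. With separate budgets, comparison questions keep the feasible set an interval and the volume bound is always attained. With a shared budget, ties among a few candidates produce a straight segment whose endpoint is given by a minimization over the size of the tie. In this sense, the straight segment of the Berlekamp--Zigangirov curve is caused by pooling soundness and completeness errors.

\paragraph{Open questions.}
Our bounds are tight up to a factor $1+o(1)$, and we have not determined the second-order term. In particular, we do not know whether comparisons come within an additive constant of arbitrary questions in the two-budget model. The two models that we solve confine the pair of error counts to a rectangle and to a triangle. For a general convex polygon, such as the one given by two separate budgets together with a total budget, we do not know the capacity. Non-monotone channels with larger alphabets and arbitrary costs also lie outside our upper bounds, although Theorem~\ref{thm:lower} applies to them. Finally, Algorithm~\ref{alg:linear} asks arbitrary subset questions, and it would be interesting to know whether comparisons suffice for unequal linear costs.

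\end{document}
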